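# On minimax inclusion probabilities in audit sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monetary Unit Sampling (MUS) audits units with probabilities proportional to their book values, and has to be corrected when some units are too large. We ask which probabilities allow an auditor to tell an acceptable total misstatement from a material one with the fewest units. Each misstatement lies between zero and the book value, and all one-stage designs and all decision rules compete.

Let the two error risks α, β tend to zero, with logarithms of the same order, and put L = log(1/(αβ)). We prove that the least sample size is n° + o(n° + L), uniformly over all populations, where n° is the value of an explicit optimization program. If, in addition, the ratio of the two thresholds is bounded away from one and the sample is large compared with L, first-order optimal probabilities are obtained from one scalar equation per unit. These probabilities control both risks in every finite population. There are populations in which exact MUS exists and yet needs almost twice as many units as necessary.

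**Keywords:** Nonlinear programming; Monetary Unit Sampling; Minimax sampling designs; Audit risk

## 1. Monetary Unit Sampling and audit risk

Let a population consist of $N$ units with book values $X_1\ge\dots\ge X_N>0$ and total $T$. A MUS design of size $n$ has inclusion probabilities

$$\pi_i=nX_i/T,\qquad i=1,\dots,N.\tag{1}$$

When some of these numbers exceed 1, practitioners use a heuristic whose output is $\pi_i=\min(1,cX_i)$. Carrizosa [3] minimizes instead the variance of the ratios $\pi_i/X_i$, and asks whether such programs can improve the statistical conclusions drawn from the sample. Both methods take (1) as their target. Here we derive the probabilities from the decision that the auditor has to make.

Unit $i$ carries an unknown misstatement $y_i\in[0,X_i]$, and $Y=\sum_i y_i$. Thresholds $0\le a<b\le T$ and risks $\alpha,\beta\in(0,1)$ are given. A *plan of size $n$* draws a sample $S$ of at most $n$ units from an arbitrary distribution that does not depend on $y$. It observes $y_i$ for $i\in S$, and then accepts or rejects the books, possibly at random. We require

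$$P(\text{reject})\le\alpha\ \text{ whenever } Y\le a,\qquad P(\text{accept})\le\beta\ \text{ whenever } Y\ge b.\tag{2}$$

Let $n^*$ be the least size of such a plan. Put $A=\log(1/\alpha)$, $B=\log(1/\beta)$ and $L=A+B$.

For the detection problem, which corresponds to $a=0$, Aslam, Popa and Rivest [2] propose probabilities $1-e^{-cX_i}$ and describe the optimal strategy by a linear program of exponential size. Aronow and Lopatto [1], extending [8], show that independent selection with probabilities $\min(1,cX_i)$ is minimax for unbiased estimation under squared error. Sequential audits whose selection rule optimizes a one-step criterion are given in [13]. For simple random sampling from a finite alphabet, [12] determines the optimal width of confidence intervals up to constant factors when $\log(1/\alpha)\gg\log N$. We obtain the sharp constant in the sample size, over all designs and for arbitrary book values, with no relation imposed between $N$ and the risks.

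### 1.1. The optimization program

By *multipliers* we mean numbers $\lambda,\mu>0$ and $s\in(0,1)$. Given multipliers, write

$$G(w_0,w_1)=w_0^{1-s}w_1^{s},\qquad \delta=(1-s)\lambda-s\mu,$$

and let $\Psi(p,q)=-\log\big(G(p,q)+G(1-p,1-q)\big)\ge0$ be Chernoff's divergence [5]. Define

$$\varphi(\pi,x)=\inf_{0<p,q<1}\Big\{\pi\Psi(p,q)+(1-s)\log(1-p+pe^{\lambda x})+s\log(1-q+qe^{-\mu x})\Big\}.\tag{3}$$

Let $n^\circ=n^\circ(A,B)$ be the value of the following program, whose variables are $\pi\in[0,1]^N$ and the three multipliers:

$$\begin{aligned}\inf\quad&\sum_i\pi_i\\ \text{s.t.}\quad&s\mu b-(1-s)\lambda a+\sum_i\varphi(\pi_i,X_i)>(1-s)A+sB.\end{aligned}\tag{4}$$

For fixed multipliers, (4) is convex and separable. We call $\pi$ *$(A,B)$-feasible* if it satisfies the constraint for some multipliers. This definition makes sense for all real $A,B$.

**Theorem 1.**

1. *For all populations, thresholds and risks, $n^*\le m+2\sqrt m$, where $m=\lfloor n^\circ(A+\log4,B+\log4)\rfloor+1$.*
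2. *For all $\varepsilon>0$ and $R\ge1$ there is $L_0=L_0(\varepsilon,R)$ such that, if $L\ge L_0$ and $1/R\le A/B\le R$, then for all populations and thresholds*
$$|n^*-n^\circ|\le\varepsilon\,(n^\circ+L).$$

The solution becomes simpler when materiality is small relative to the population. Suppose $\delta>0$, and put $U=e^{\lambda x}-1$ and $V=1-e^{-\mu x}$. Let $\bar\pi(x)$ be the root in $(V,1)$ of

$$(\pi+U)^{1-s}(\pi-V)^s=\pi.\tag{5}$$

The root exists and is unique, because the left side minus the right side is concave in $\pi$, negative at $V$ and positive at 1. Let

$$\bar n=\inf\Big\{\sum_i\bar\pi(X_i):\ \delta>0,\ \ s\mu b-(1-s)\lambda a>(1-s)A+sB\Big\}.\tag{6}$$

**Theorem 2.**

1. *Take any multipliers satisfying the constraints in (6). Select the units independently with probabilities $\bar\pi(X_i)$, and reject if and only if*
$$\sum_{i\in S}\log\Big(1+\frac{e^{\lambda y_i}-1}{\bar\pi(X_i)}\Big)\ge A+\lambda a.$$
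*Then (2) holds.*
2. *For all $\varepsilon>0$, $R\ge1$ and $\varrho\in(0,1)$ there are $L_0$ and $C$ such that $|n^*-\bar n|\le\varepsilon\bar n$ whenever $L\ge L_0$, $1/R\le A/B\le R$, $a\le\varrho b$ and $\bar n\ge CL$.*

The constraints in (6) force $\mu>B/b$, so $\bar\pi(x)>1-e^{-Bx/b}$. Hence the condition $\bar n\ge CL$ holds as soon as the units of value at most $b/B$ add up to a large enough multiple of $b$.

For $s=1/2$, equation (5) gives

$$\frac1{\bar\pi(x)}=\frac1{1-e^{-\mu x}}-\frac1{e^{\lambda x}-1}.\tag{7}$$

For example, if $a=b/4$, one may take $s=1/2$, $\lambda=c$ and $\mu=c/2$ for any $c>4L/b$. Table 1 compares the result with the two earlier rules at the same sampling rate $c$ for small units.

**Table 1.** Inclusion probability of a unit of book value $x$.

| $cx$ | $\min(1,cx)$ | $1-e^{-cx}$ | $\bar\pi(x)$ |
|---|---|---|---|
| 0.1 | 0.100 | 0.095 | 0.091 |
| 0.5 | 0.500 | 0.393 | 0.336 |
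| 1 | 1.000 | 0.632 | 0.510 |
| 2 | 1.000 | 0.865 | 0.702 |
| 4 | 1.000 | 0.982 | 0.879 |

The loss suggested by the third row can occur whatever joint design and decision rule are used with MUS.

**Theorem 3.** *For every $\varepsilon>0$ there are a population, thresholds and risks $\alpha=\beta$ with the following property. For every $n\le(2-\varepsilon)n^*$ the numbers (1) are at most 1, but no plan with these inclusion probabilities satisfies (2).*

For those sample sizes, both the heuristic and the solution of [3] coincide with (1), so the conclusion applies to them too.

Finally, the same program governs estimation.

**Theorem 4.** *Let $0<\Delta<T/2$, $a=T/2-\Delta$, $b=T/2+\Delta$ and $\alpha=\beta$. Let $n^{\rm est}$ be the least size of a one-stage design admitting an estimator $\hat Y$ such that, for every $y$, each of the events $\hat Y\ge Y+\Delta$ and $\hat Y\le Y-\Delta$ has probability at most $\alpha$. Then Theorem 1 holds with $n^{\rm est}$ in place of $n^*$. Moreover, (4) may be restricted to the vectors*

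$$\pi_i=1-\frac{\tanh\big(t\,(x_0-X_i)_+\big)}{\tanh(tx_0)},\qquad t,x_0>0.\tag{8}$$

### 1.2. Structural properties

Let $h$ be the binary entropy, and let $d(r\|\theta)$ be the Kullback–Leibler divergence between Bernoulli laws. For $r,p,q\in[0,1]$ write

$$\theta=\pi r+(1-\pi)p,\qquad\theta'=\pi r+(1-\pi)q.$$

One may think of $r$ as the error rate in the sample, and of $p,q$ as two rival error rates outside it. Put

$$\begin{aligned}J_\pi(r,p)&=h(\theta)-\pi h(r)-(1-\pi)h(p)\\&=\pi d(r\|\theta)+(1-\pi)d(p\|\theta)\\&=\inf_{0<t<1}\big\{\pi d(r\|t)+(1-\pi)d(p\|t)\big\}.\end{aligned}$$

This is the mutual information between being sampled and being in error, and it is the classical rate function for sampling without replacement [6]. It is continuous and nonnegative, and it is convex in $(r,p)$. Throughout, $0\cdot\infty=0$.

Let $E(y)=(e^{\lambda y},e^{-\mu y})$. For $w\in W_x=[0,1]\times[0,e^{-\mu x}]$, let

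$$H(w)=\min_{0\le y\le x}G(E(y)-w).$$

Both coordinates of $E(y)-w$ are log-concave in $y$, so the minimum is attained at $y=0$ or $y=x$. This fact is what takes care of partial misstatements.

**Proposition 1.** *The following hold.*

1. $\displaystyle\varphi(\pi,x)=\min_{r,p,q\in[0,1]}\big\{(1-s)[J_\pi(r,p)+\lambda x\theta]+s[J_\pi(r,q)-\mu x\theta']\big\}$.
2. $\displaystyle\varphi(\pi,x)=h(\pi)+\max_{w\in W_x}\big\{(1-\pi)\log G(w)+\pi\log H(w)\big\}$.
3. *$\varphi$ is continuous, concave and nondecreasing in $\pi$. The function $\tilde\varphi(\pi,x)=\varphi(\pi,x)-\min(0,\delta)x$ is nonpositive, nonincreasing in $x$, and zero at $\pi=1$.*
4. *For $t\ge1$, $\varphi(\min(1,t\pi),tx)\ge t\varphi(\pi,x)$. Consequently $n^\circ(tA,tB)\le t\,n^\circ(A,B)$.*

**Proof.** In the last expression for $J_\pi$, substitute $P=te^{-\lambda x}/(1-t+te^{-\lambda x})$. This gives

$$J_\pi(r,p)+\lambda x\theta=\inf_{0<P<1}\big\{\pi d(r\|P)+(1-\pi)d(p\|P)+\log(1-P+Pe^{\lambda x})\big\}.$$

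The same identity holds with $q,\theta',-\mu,Q$ in place of $p,\theta,\lambda,P$. Minimization over $p,q$ removes the middle terms, and $\min_r\{(1-s)d(r\|P)+s\,d(r\|Q)\}=\Psi(P,Q)$. Part 1 follows.

In particular, $\varphi(0,x)=-s\mu x$ and $\varphi(1,x)=\min(0,\delta)x$. This proves Part 2 for $\pi\in\{0,1\}$.

Let $0<\pi<1$, and let $\mathbb E_r$ denote expectation when $y=x$ with probability $r$ and $y=0$ otherwise. The quantity $h(\pi)-J_\pi(r,p)$ is a conditional entropy, hence an infimum of cross-entropies. Write the trial probability of not being sampled, given $y$, as $w_0(y)e^{-\lambda y}$. Then

$$J_\pi(r,p)+\lambda x\theta=h(\pi)+\sup_{0<w_0(y)<e^{\lambda y}}\big\{\pi\mathbb E_r\log(e^{\lambda y}-w_0(y))+(1-\pi)\mathbb E_p\log w_0(y)\big\}.$$

The other bracket in Part 1 has the same form, with a function $w_1(y)$. The combined expression is affine in $(r,p,q)$, which ranges over a compact cube, and it is continuous and concave in $w_0,w_1$. By the minimax theorem [14],

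$$\varphi-h(\pi)=\sup_{w_0(\cdot),w_1(\cdot)}\Big\{\pi\min_y\log G(E(y)-w(y))+(1-\pi)\log G\big(\min_yw_0(y),\min_yw_1(y)\big)\Big\},$$

where $y\in\{0,x\}$. Replacing each $w_j(\cdot)$ by its minimum does not decrease this expression. Part 2 follows, and the maximum is attained because $G^{1-\pi}H^\pi$ is continuous on $W_x$.

Concavity and monotonicity in $\pi$ follow from (3), and continuity follows from Part 1. Hence $\tilde\varphi(\pi,x)\le\tilde\varphi(1,x)=0$. By Part 1, $\tilde\varphi$ is concave in $x$ and vanishes at $x=0$, so it is nonincreasing in $x$.

For Part 4, apply Jensen's inequality to the two logarithms in (3) if $t\pi\le1$. Otherwise use $\varphi(1,tx)=t\varphi(1,x)$. The statement about $n^\circ$ follows by taking the multipliers $(t\lambda,t\mu,s)$. □

A *confusion for $\pi$ at level $(A,B)$* is a point $(r,p,q)\in[0,1]^{3N}$ such that

$$\sum_iJ_{\pi_i}(r_i,p_i)\le A,\quad\sum_iJ_{\pi_i}(r_i,q_i)\le B,\quad\sum_iX_i\theta_i\le a,\quad\sum_iX_i\theta_i'\ge b.\tag{9}$$

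**Proposition 2.** *A vector $\pi$ is $(A,B)$-feasible if and only if it has no confusion at level $(A,B)$.*

**Proof.** System (9) asks that four continuous convex functions on a cube be simultaneously nonpositive. It has no solution if and only if some nonnegative combination of these functions is positive on the whole cube. By compactness, the weights can be taken strictly positive. They can then be normalized as $(1-s,\,s,\,(1-s)\lambda,\,s\mu)$. By Proposition 1(1), positivity of the combination is the constraint in (4). □

The use of convex duality to construct nearly optimal tests is familiar for independent observations, see [9]. Here the design is also a variable, and the two hypotheses constrain a realized total.

### 1.3. Construction of the plans

The design below is a variant of rejective sampling [10].

**Proof of Theorem 1(1).** If $m\ge N$, audit every unit. Otherwise, fix multipliers for which some vector of sum at most $m$ satisfies (4) at level $(A+\log4,B+\log4)$. Let $\pi$ maximize $\sum_i\varphi(\pi_i,X_i)$ subject to $\sum_i\pi_i=m$, and call the maximum $\Phi$. Take maximizers $w_i=(w_{i0},w_{i1})$ in Proposition 1(2), and write $G_i=G(w_i)$ and $H_i=H(w_i)$.

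By the same proposition, $\pi$ also maximizes

$$\sum_i\big[h(\pi_i)+(1-\pi_i)\log G_i+\pi_i\log H_i\big]$$

subject to $\sum_i\pi_i=m$. The optimality conditions give a number $\kappa$ such that

$$\log\frac{H_i}{\pi_i}-\log\frac{G_i}{1-\pi_i}=\kappa\qquad\text{whenever }0<\pi_i<1.$$

Let $P_\pi$ be the law of independent selection with probabilities $\pi_i$, and put $\omega(S)=\prod_{i\in S}H_i\prod_{i\notin S}G_i$. Whenever $P_\pi(S)>0$,

$$\omega(S)=P_\pi(S)\,e^{\Phi+\kappa(|S|-m)}.$$

If a sum of independent Bernoulli variables has an integer mean, that mean is a median [11]. Thus $\kappa(|S|-m)\ge0$ with $P_\pi$-probability at least $1/2$. By Chebyshev's inequality, $|S|>m+2\sqrt m$ with probability at most $1/4$. Therefore

$$Z:=\sum_{|S|\le m+2\sqrt m}\omega(S)\ \ge\ \frac{e^\Phi}4\ \ge\ G\big(e^{A+\lambda a},e^{B-\mu b}\big).\tag{10}$$

Draw $S$, with $|S|\le m+2\sqrt m$, with probability $P(S)=\omega(S)/Z$. Compute

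$$F_0=\prod_{i\in S}(e^{\lambda y_i}-w_{i0})\prod_{i\notin S}w_{i0},\qquad F_1=\prod_{i\in S}(e^{-\mu y_i}-w_{i1})\prod_{i\notin S}w_{i1}.$$

These quantities are nonnegative, and their sums over all subsets $S$ are $e^{\lambda Y}$ and $e^{-\mu Y}$. By the definition of $H$, we also have $G(F_0,F_1)\ge ZP(S)$.

Reject if and only if $F_0\ge P(S)e^{A+\lambda a}$. By (10), every accepted sample has $F_1\ge P(S)e^{B-\mu b}$. Summing over $S$ yields

$$P(\text{reject})\le\alpha e^{\lambda(Y-a)},\qquad P(\text{accept})\le\beta e^{-\mu(Y-b)}.$$

This proves (2). □

**Proof of Theorem 2(1).** Let $\pi_i=\bar\pi(X_i)$ and $w_i=(1-\pi_i,1-\pi_i)$. By (5), $G_i=1-\pi_i$ and $H_i=\pi_i$. With no restriction on $|S|$, we have $P=P_\pi$ and $Z=1$. The constraint in (6) gives $Z\ge G(e^{A+\lambda a},e^{B-\mu b})$. The argument following (10) applies, and its rejection rule is the one stated. □

### 1.4. No plan does substantially better

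We begin with a hypergeometric estimate whose error term does not depend on the number of units.

**Proposition 3.** *For every $\eta\in(0,1/2)$ there is $C$ with the following property. Let $g,m$ be integers with $\pi=(m+1)/g\in[\eta,1-\eta]$. Suppose that $I_0=gJ_\pi(r,p)$ and $I_1=gJ_\pi(r,q)$ are at most $L$, where $L\ge1$. Then there are integers $M_0\in[0,g\theta]$ and $M_1\in[g\theta',g]$, and a nonempty finite set $D$ of integers, such that*

$$\binom{M_j}k\binom{g-M_j}{m-k}\Big/\binom gm\ \ge\ \frac{e^{-I_j-C\sqrt L}}{|D|}\qquad(k\in D,\ j=0,1).$$

**Proof.** All constants depend only on $\eta$. Consider two real $2\times2$ tables. Both have first row $(m+1)(r,1-r)$. Their second rows are $(g-m-1)(p,1-p)$ and $(g-m-1)(q,1-q)$. Put

$$k_0=\min\big(m,\lfloor(m+1)r\rfloor\big),\quad M_0=k_0+\lfloor(g-m-1)p\rfloor,\quad M_1=k_0+1+\lceil(g-m-1)q\rceil.$$

These $M_j$ lie in the required ranges.

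Consider also the integer tables with rows $(k,m-k)$ and $(M_j-k,\,g-m-M_j+k)$. At $k=k_0$ their entries are nonnegative and within 2 of the real entries. Let $z$ be the smallest entry of the two integer tables at $k_0$, and let $D=\{k_0,\dots,k_0+\lfloor\sqrt z\rfloor\}$. For $k\in D$ all entries remain nonnegative, and their square roots are within 3 of the square roots of the real entries.

For a column with top entry $u$ and bottom entry $v$, put

$$f(u,v)=(u+v)\,d\Big(\frac u{u+v}\Big\|\pi\Big).$$

The function $\sqrt f$ is Lipschitz in $(\sqrt u,\sqrt v)$. Indeed, it is homogeneous of degree one, and on the unit circle it equals $\sqrt{d(t\|\pi)}$ with $t=\sin^2\vartheta$. Its derivative in $\vartheta$ is bounded, because

$$\sqrt{t(1-t)}\,\Big|\log\frac{t(1-\pi)}{(1-t)\pi}\Big|\le C|t-\pi|\qquad\text{and}\qquad d(t\|\pi)\ge2(t-\pi)^2.$$

The sum of $f$ over the columns of real table $j$ is $I_j$. For the corresponding integer table, this sum is therefore at most $(\sqrt{I_j}+C)^2\le I_j+C'\sqrt L$. Let $I$ be $g$ times the mutual information of the integer table. It is the minimum of the same sum over the reference value $\pi$, so $I\le I_j+C'\sqrt L$.

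Let $c_1,\dots,c_4$ be the entries of the integer table, each increased by one. We use the estimate $l!\asymp(l/e)^l\sqrt{l+1}$ and the identity

$$(c_1+c_2)(c_3+c_4)(c_1+c_3)(c_2+c_4)=(c_1c_4-c_2c_3)^2+\Big(\sum_l c_l\Big)\Big(\prod_l c_l\Big)\sum_l\frac1{c_l}.$$

They show that the hypergeometric probability is at least a positive constant times

$$e^{-I}\Big(\sum_l\frac1{c_l}\Big)^{1/2}\ \ge\ \frac{e^{-I}}{\sqrt{1+\min(k,m-k)}}.$$

Finally, every column satisfies $u\le2v/\eta+2f(u,v)/\eta^2$. The first term suffices if $v/(u+v)>\eta/2$, and the second suffices otherwise, by $d(t\|\pi)\ge2(t-\pi)^2$. Thus, whichever row contains $z$, we have $\min(k,m-k)\le C(z+L)$. The last denominator is then at most $C\sqrt L\,|D|$, and the result follows. □

The next proof borrows the linear grouping technique of bin packing [7].

**Proposition 4.** *For every $\varepsilon>0$ there is $C$ such that, if a plan of size $n$ satisfies (2) and $L\ge1$, then some vector of sum at most $n+\varepsilon N+C$ is $(A-C\sqrt L,\,B-C\sqrt L)$-feasible.*

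**Proof.** Fix an integer $K\ge\max(3,3/\varepsilon)$. The vector $\pi\equiv1$ has no confusion, so we may assume $g=\lfloor N/K\rfloor\ge1$. The first $N-Kg$ units form block 0. The others form consecutive blocks $1,\dots,K$ of $g$ units each.

Let $x_j$ be the smallest value in block $j\ge1$, and let $x_0=0$. Let $X'$ be the population consisting of $g$ copies of each of $x_1,\dots,x_K$ and one extra unit of value $T-g\sum_jx_j$.

For $j\ge1$, let $m_j$ be the least positive multiple of $\lceil g/K\rceil$ that is at least the number of units sampled from block $j$. The vector $(m_j)$ takes at most $K^K$ values. Condition the plan on the most likely value. This multiplies the risks by at most $K^K$.

Call block $j$ *open* if $(m_j+1)/g\le1-1/K$, and in that case put $\pi'_j=(m_j+1)/g$. Give probability 1 to the other blocks and to the extra unit. Then $g\sum_j\pi'_j\le n+2g+2K$.

Suppose that $\pi'$ has a confusion in $X'$ at level $(A-C\sqrt L,B-C\sqrt L)$. By convexity we may take it constant on blocks, with values $(r_j,p_j,q_j)$. Let $r_*$ be its value of $r$ on the extra unit. Apply Proposition 3, with $\eta=1/K$, to each open block. This gives integers $M_{j0},M_{j1}$ and a set $D_j$.

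Define two random misstatement vectors $y^0,y^1$ on the original population by

$$y_i^l=r_*(X_i-x_j)+x_jt_i^l\qquad(i\text{ in block }j).$$

In an open block, $t^l$ is the indicator of a uniformly random set of $M_{jl}$ marked units, chosen independently across blocks. In the other blocks $j\ge1$, $t_i^l=r_j$. The total of $y^0$ is always at most $a$, and that of $y^1$ is always at least $b$.

Enlarge the sample so that it has exactly $m_j$ units in each open block. The numbers of marked units observed in these blocks are independent hypergeometric variables. Given these numbers, the sample and the observations have the same law under $y^0$ and $y^1$. Hence the conditional probability of rejection is the same function of these numbers in both cases.

If the average of this function over $\prod_jD_j$ is at least $1/2$, Proposition 3 gives

$$K^Ke^{-A}\ge\tfrac12\exp\big(-A+C\sqrt L-KC_3\sqrt L\big),$$

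where $C_3$ is the constant of that proposition. Otherwise, the same inequality holds with $B$ in place of $A$. Both are false for large $C$. So $\pi'$ is feasible for $X'$ at the stated level.

Now put $\pi_i=1$ on blocks 0 and 1, and $\pi_i=\pi'_{j-1}$ on block $j\ge2$, where $X_i\le x_{j-1}$. By Proposition 1(3), the sum of the terms $\tilde\varphi$ does not decrease on passing from $(X',\pi')$ to $(X,\pi)$. Both populations have total $T$, so the same is true of the terms $\varphi$. Thus $\pi$ is feasible at the same level, and $\sum_i\pi_i\le n+3g+3K$. □

The error $\varepsilon N$ is too large when $N\gg n$. We shall remove it by merging small units. The next result allows us to split them again.

**Proposition 5.** *For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ with the following property. Let an $(A',B')$-feasible vector give a common probability $\pi\le\eta$ to $\ell$ equal units of total value $\tau$. Let $L>0$ and $L\ge A'+B'$. Replace these units by arbitrary units of total value $\tau$, with probabilities $\min(1,\sigma X_i/\tau)$, where $\sigma=\ell\pi+\varepsilon L$. The resulting vector is $(A'-\varepsilon L,\,B'-\varepsilon L)$-feasible.*

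**Proof.** Suppose that the new vector has a confusion at that level. Let $r,\theta,\theta'$ be the averages of $r_i,\theta_i,\theta_i'$ over the new units, with weights $X_i/\tau$. Put $d_0=d(r\|\theta)$ and $d_1=d(r\|\theta')$. Each new unit satisfies

$$J_{\pi_i}(r_i,p_i)\ge(\sigma X_i/\tau)\,d(r_i\|\theta_i),$$

both sides being zero if $\pi_i=1$, and likewise for $q_i$. By convexity, the new units contribute at least $\sigma d_0$ and $\sigma d_1$ to the first two sums in (9). In particular, $\sigma(d_0+d_1)\le L$ and $d_0+d_1\le1/\varepsilon$.

It suffices to find $\hat r,\hat p,\hat q\in[0,1]$ such that

$$\begin{aligned}\pi\hat r+(1-\pi)\hat p&\le\theta,&J_\pi(\hat r,\hat p)&\le\pi\big(d_0+\varepsilon(d_0+d_1)\big),\\ \pi\hat r+(1-\pi)\hat q&\ge\theta',&J_\pi(\hat r,\hat q)&\le\pi\big(d_1+\varepsilon(d_0+d_1)\big).\end{aligned}\tag{11}$$

Using these values on the $\ell$ equal units gives a confusion for the original vector at level $(A',B')$, contrary to Proposition 2.

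If $\theta\ge\theta'$, take all three values equal to $\theta$. Otherwise we may assume $r\in[\theta,\theta']$, since projecting $r$ on this interval decreases both $d_0$ and $d_1$. Let $M$ be large in terms of $\varepsilon$, and let $\eta=M^{-2}$.

Call $\hat r\in[\theta,\theta']$ *balanced* if $\hat r\le M\theta$ and $1-\hat r\le M(1-\theta')$. For such $\hat r$, the two conditions on the left of (11) hold with equality for some $\hat p,\hat q\in[0,1]$. The chi-square divergence always satisfies $d\le\chi^2$, and it satisfies $\chi^2\le2Md$ when the likelihood ratio is at most $M$. Hence

$$J_\pi(\hat r,\hat p)\le\pi d(\hat r\|\theta)+\frac{\pi^2}{1-\pi}\chi^2(\hat r\|\theta)\le\pi\Big(1+\frac4M\Big)d(\hat r\|\theta),\tag{12}$$

and likewise for $\hat q,\theta'$. If $r$ is balanced, the choice $\hat r=r$ gives (11).

Otherwise, by the symmetry $z\mapsto1-z$, we may assume $r>M\theta$. Put $t=\sqrt{\log M}$ and $\Lambda=-\log(1-\theta')$. Then $d_0\ge r(t^2-1)$, and

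$$d_1\ \ge\ r\log\frac r{\theta'}-r+(1-r)\Lambda\ \ge\ -tr-\theta'e^{-t}+(1-r)\Lambda\ \ge\ (1-r-e^{-t})\Lambda-tr.$$

Since $r\le d_0/(t^2-1)$ and $d_0+d_1\le1/\varepsilon$, for large $M$ we obtain

$$\Lambda\le d_1+\tfrac\varepsilon2(d_0+d_1)\le\log M.$$

Thus $\hat r=\theta$ is balanced. It satisfies $d(\hat r\|\theta)=0$ and $d(\hat r\|\theta')\le\Lambda$, so (12) gives (11). □

**Proof of Theorem 1(2).** We have $A,B\ge L/(1+R)$. The upper bound on $n^*$ therefore follows from Part 1 and Proposition 1(4).

For the lower bound, fix $\varepsilon<1/(2+2R)$, take $\eta$ from Proposition 5, and let $L$ be large in terms of $\varepsilon$ and $R$. Put

$$n=n^*,\quad\nu=n+L,\quad m=\lceil6\nu/\eta\rceil,\quad m'=m+\lceil m^2/(\varepsilon^3\nu)\rceil.$$

Note that $m+m'\le C(\varepsilon)\nu$. We show that

$$n^\circ(A-2\varepsilon L,\,B-2\varepsilon L)\le n+7\varepsilon\nu.\tag{13}$$

If $N\le m'$, this follows from Proposition 4. Otherwise, write $\tau_j=\sum_{i>j}X_i$. We choose a *tail* of units, of total value $\tau$, and an integer $\ell$, and we put $\xi=\tau/\ell$. There are two cases.

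(a) Suppose $\tau_j\ge mX_j/\varepsilon$ for some $j\in\{m,m'\}$. The tail consists of the units $i>j$, and $\ell=m$. Every tail unit then has value at most $\varepsilon\xi$.

(b) Otherwise, the tail consists of the units $i>m'$, and $\ell=\lceil\varepsilon\nu\rceil\le2\varepsilon\nu$. Then $\xi\le X_m$, because

$$\tau_{m'}<\frac{mX_{m'}}\varepsilon\le\frac{m\tau_m}{\varepsilon(m'-m)}<\frac{m^2X_m}{\varepsilon^2(m'-m)}\le\varepsilon\nu X_m.$$

Let $\hat X$ be obtained by replacing the tail with $\ell$ merged units of value $\xi$. It has at most $m+m'$ units.

We turn an optimal plan for $X$ into a plan for $\hat X$. Place the tail units as consecutive arcs on a circle of length $\tau$. Cut the same circle into $\ell$ arcs of length $\xi$, with a uniformly random rotation. Spread the misstatement of each merged unit evenly over its arc. This defines misstatements for $X$ with the same total. Run the plan, and whenever it selects a tail unit, audit the merged units whose arcs meet it.

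In case (b), at most $n+\ell$ units are audited. In case (a), each tail unit meets at most two arcs, and meets two with probability at most $\varepsilon$. With probability at least $1/2$, at most $(1+2\varepsilon)n$ units are then audited. This event does not depend on the misstatements, and we condition on it. In both cases, $\hat X$ has a plan of size at most $n+2\varepsilon\nu$ with risks $2\alpha,2\beta$.

Proposition 4, applied with a sufficiently small parameter, now gives an $(A-\varepsilon L,B-\varepsilon L)$-feasible vector for $\hat X$, of sum at most $n+4\varepsilon\nu\le3\nu$.

In case (a), the average probability of the merged units is at most $3\nu/m\le\eta$. In case (b), at least $m/2\ge\ell$ of the first $m$ units have probability at most $\eta$. Choose $\ell$ of them, assign their probabilities to the merged units, and give the chosen units probability 1. Since $\xi\le X_m$, Proposition 1(3) shows that feasibility is preserved. The sum increases by at most $\ell$.

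In both cases, concavity allows us to give all merged units their average probability, which is at most $\eta$. Proposition 5 then yields (13). By Proposition 1(4),

$$\big(1-2\varepsilon(1+R)\big)\,n^\circ(A,B)\le n^*+7\varepsilon(n^*+L).$$

As $\varepsilon$ can be taken arbitrarily small, the result follows. □

### 1.5. The explicit probabilities

Like the probabilities in [3], those defined by (5) are positive and monotonic in the book values. They are asymptotically proportional for small units.

**Proposition 6.** *Let $\delta>0$, and let $c>\mu$ be the solution of $G(1+\lambda/c,\,1-\mu/c)=1$.*

1. *If $\pi\ge\bar\pi(x)$, then $\varphi(\pi,x)=0$. If $0<\varepsilon<1$ and $\pi\le(1-\varepsilon)^3\bar\pi(x)$, then*
$$\varphi(\pi,x)\le-\frac{\varepsilon^2s(1-s)}2\Big(1-\frac{s\mu}{(1-s)\lambda}\Big)^2\bar\pi(x).$$
2. *$\bar\pi(x)$ is nondecreasing, and $\bar\pi(x)/x$ is nonincreasing. Moreover, $\bar\pi(x)\le1-e^{-cx}$, and $\bar\pi(x)/x\to c$ as $x\to0$.*

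**Proof.** The function $z\mapsto\log G(1+\lambda z,1-\mu z)$ is strictly concave, vanishes at 0 with slope $\delta$, and tends to $-\infty$ at $1/\mu$. Hence $c$ exists and is unique.

Taking $w=(1-\bar\pi,1-\bar\pi)$ in Proposition 1(2) gives $\varphi(\bar\pi,x)\ge0$. With Proposition 1(3), this proves the first assertion.

For the second, take $q=\varepsilon$ and $p=\varepsilon(\bar\pi-V)/(\bar\pi+U)$. Put $\Gamma(p,q)=(1-s)p+sq-G(p,q)\ge0$. By (5), $p(\bar\pi+U)=q(\bar\pi-V)=\bar\pi G(p,q)$, and therefore

$$(1-s)pU-sqV=-\bar\pi\,\Gamma(p,q).\tag{14}$$

In particular, $p/q\le sV/((1-s)U)\le s\mu/((1-s)\lambda)$.

The Cartwright–Field inequality [4] states that, for positive $p,q$,

$$\frac{s(1-s)(p-q)^2}{2\max(p,q)}\le\Gamma(p,q)\le\frac{s(1-s)(p-q)^2}{2\min(p,q)}.$$

It gives $\Gamma(1-p,1-q)\le\varepsilon\Gamma(p,q)/(1-\varepsilon)$. We also have $1-e^{-\Psi}=\Gamma(p,q)+\Gamma(1-p,1-q)$ and $e^{-\Psi}\ge1-\varepsilon$. Thus $\Psi\le e^\Psi-1\le\Gamma(p,q)/(1-\varepsilon)^2$. By (3) and (14), $\varphi(\pi,x)\le-\varepsilon\bar\pi\,\Gamma(p,q)$. The lower bound on $\Gamma$ completes Part 1.

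It follows that $\bar\pi(x)$ is the least zero of $\varphi(\cdot,x)$. The two monotonicity statements follow from Proposition 1(3) and (4).

Let $\pi=1-e^{-cx}$, and let $K$ be a Poisson variable of mean $cx$, conditioned to be positive. Then

$$\mathbb E(1+\lambda/c)^K=1+U/\pi,\qquad\mathbb E(1-\mu/c)^K=1-V/\pi.$$

Hölder's inequality gives $G(1+U/\pi,1-V/\pi)\ge1$, so $\pi\ge\bar\pi(x)$. Finally, dividing (5) by $x$ identifies the limit of $\bar\pi(x)/x$ as $c$. □

**Proof of Theorem 2(2).** Proposition 6(1) gives $n^\circ\le\bar n$. By Theorem 1(2), it suffices to prove, for small $\varepsilon$ and every $(A,B)$-feasible $\pi$, that

$$\bar n\le\frac{\sum_i\pi_i}{(1-\varepsilon)^3\,(1-3\varepsilon(1+R))}+O(L).\tag{15}$$

Implied constants depend only on $\varepsilon,R,\varrho$.

Put $c_0=2L/\big(b(1-\sqrt\varrho)^2\big)$, so that $c_0b=O(L)$. The multipliers $s=1/2$, $\lambda=c_0(\varrho^{-1/2}-1)$, $\mu=c_0(1-\varrho^{1/2})$ satisfy the constraints in (6) and have $c=c_0$. Hence

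$$\bar n\le\sum_i(1-e^{-c_0X_i})\le c_0T.\tag{16}$$

Now let $\lambda,\mu,s$ be multipliers for $\pi$, and put $u=(1-s)\lambda$ and $v=s\mu$. Since $\varphi\le0$, (4) implies

$$\sum_i|\varphi(\pi_i,X_i)|\le vb.\tag{17}$$

*Suppose $\mu\ge c_0$.* Letting $p\to0$ in (3) and minimizing over $q$ gives $\varphi(\pi,x)\le-s\,d(\pi\|V)$ for $\pi<V$. The ratio

$$d\big((1-\varepsilon)V\,\big\|\,V\big)\Big/\log\frac1{1-V}$$

is positive and continuous on $(0,1)$, and has positive limits at both ends. It is therefore at least some $\gamma(\varepsilon)>0$. So every unit with $\pi_i<(1-\varepsilon)(1-e^{-\mu X_i})$ has $|\varphi(\pi_i,X_i)|\ge\gamma vX_i$. By (17), these units have total value at most $b/\gamma$. Then (16) gives $\bar n\le\sum_i\pi_i/(1-\varepsilon)+c_0b/\gamma$, which implies (15).

*Suppose $\mu<c_0$.* By (16), we may assume $T\ge c_0b^2/(\varepsilon L)$. Since $\varphi(\pi,x)\le\delta x$, (17) then gives $u-v\ge-\varepsilon L/b$. Define new multipliers, marked by primes, through

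$$(1-s',\,s',\,u',\,v')=\frac{(1-s+\varepsilon,\ s+\varepsilon,\ u+2\varepsilon L/b,\ v)}{1+2\varepsilon}.$$

The numbers $s'$, $1-s'$ and $1-v'/u'$ are bounded below by positive constants.

By Proposition 1(1), $(1+2\varepsilon)\varphi'\ge\varphi$, so $\sum_i|\varphi'(\pi_i,X_i)|\le vb=O(L)$. By Proposition 6(1), the units with $\pi_i\le(1-\varepsilon)^3\bar\pi'(X_i)$ contribute $O(L)$ to $\sum_i\bar\pi'(X_i)$. Hence

$$\sum_i\bar\pi'(X_i)\le(1-\varepsilon)^{-3}\sum_i\pi_i+O(L).$$

Furthermore, $vb-ua>(1-s)A+sB$ implies

$$v'b-u'a>(1-s')A+s'B-3\varepsilon L\ge\big(1-3\varepsilon(1+R)\big)\big((1-s')A+s'B\big).$$

Multiplying $\lambda',\mu'$ by $t=1/(1-3\varepsilon(1+R))$ therefore gives multipliers that satisfy the constraints in (6). This replaces $\bar\pi'(x)$ by $\bar\pi'(tx)\le t\bar\pi'(x)$, and (15) follows. □

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1)$ and put $T_1=3/\varepsilon$. We choose, in this order, $\gamma$ small and $A=B$, $N_1$, $N_2$ large. Let

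$$a=1-\gamma,\qquad b=1+\gamma,\qquad c=2A/\gamma^2,\qquad x=(1+\varepsilon)^3/c.$$

The population has $N_1$ equal small units of total value $T_1$, and $N_2$ units of value $x$.

Consider first the small units alone, with equal probabilities of sum $\sigma=cT_1/(1+\varepsilon)$. Take $r=1/T_1$, and choose $p,q$ so that $\theta=a/T_1$ and $\theta'=b/T_1$. As $N_1\to\infty$, the first two sums in (9) tend to $\sigma d(r\|\theta)$ and $\sigma d(r\|\theta')$. As $\gamma\to0$, these limits, divided by $A$, tend to

$$\frac{T_1}{(1+\varepsilon)(T_1-1)}<1.$$

Thus a confusion exists. By concavity and monotonicity, the small units have $n^\circ\ge\sigma$. By Theorem 1(2) and Proposition 1(4), for large $A$ every plan for them with both risks $(2/\varepsilon)e^{-A}$ has size greater than $cT_1/(1+\varepsilon)^2$.

Let $n\le N_2$. In the whole population, the numbers (1) are at most $X_i/x\le1$. A plan with these inclusion probabilities samples at most $T_1/x$ small units on average. By Markov's inequality, with probability at least $\varepsilon/2$ it samples at most $(1+\varepsilon)T_1/x=cT_1/(1+\varepsilon)^2$ of them. If it satisfied (2), conditioning on this event and taking the large units free of error would contradict the previous paragraph.

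On the other hand, put $c_1=(1+\varepsilon)c$ and take

$$s=\tfrac12,\qquad\lambda=c_1\big(\sqrt{b/a}-1\big),\qquad\mu=c_1\big(1-\sqrt{a/b}\big).$$

Then $\mu b-\lambda a=c_1(\sqrt b-\sqrt a)^2\ge2(1+\varepsilon)A$. Hence, for large $A$, the vector $(\bar\pi(X_i))_i$ is $(A+\log4,B+\log4)$-feasible.

We have $1/\mu-1/\lambda=1/c_1$. So (7) shows that $1/\bar\pi(x)$, which does not depend on $A$, tends to $1+(1+\varepsilon)^{-4}$ as $\gamma\to0$. Thus $\bar\pi(x)<(1+\varepsilon)^4/2$ for small $\gamma$. For large $N_2$, Theorem 1(1) gives $n^*\le(1+\varepsilon)^4N_2/2$. Since $\varepsilon$ is arbitrary, the result follows. □

**Proof of Theorem 4.** An estimator gives a plan by rejecting when $\hat Y\ge T/2$. Hence $n^{\rm est}\ge n^*$.

The map $(r,p,q)\mapsto(1-r,1-q,1-p)$ exchanges the four constraints in (9) in pairs. By averaging the weights in the proof of Proposition 2, we may therefore take $s=1/2$ and $\lambda=\mu$.

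Use the design in the proof of Theorem 1(1), and put $\hat Y=(2\lambda)^{-1}\log(F_0/F_1)$. Then $F_0\ge ZP(S)e^{\lambda\hat Y}$ and $F_1\ge ZP(S)e^{-\lambda\hat Y}$. Summing over $S$ and using (10) gives

$$\mathbb E\,e^{\pm\lambda(\hat Y-Y)}\le1/Z\le\alpha e^{\lambda\Delta}.$$

By Markov's inequality, $n^{\rm est}\le m+2\sqrt m$. Both parts of Theorem 1 now hold for $n^{\rm est}$.

To prove (8), put $z=\lambda x/2$ and let $\zeta>0$. Taking $p=1-q=\big(1-\tanh\max(\zeta,z)\big)/2$ in (3) gives, for every $\pi$,

$$\varphi(\pi,x)\le\log\cosh\big((\zeta-z)_+\big)-(1-\pi)\log\cosh\zeta.\tag{18}$$

Equality holds at $\pi=1-\tanh((\zeta-z)_+)/\tanh\zeta$. This is clear for $z\ge\zeta$. For $z<\zeta$, use Proposition 1(2) with $w=(e^z,e^{-z})\sinh(\zeta-z)/\sinh\zeta$. For this $w$ we have $H(w)=\sinh z/\sinh\zeta$, and so

$$\frac{G(w)}{1-\pi}=\frac{\cosh(\zeta-z)}{\cosh\zeta},\qquad\frac{H(w)}\pi=\cosh(\zeta-z).$$

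As $\zeta$ varies, the sum of these probabilities over the population takes every value in $(0,N]$. The zero vector is not feasible. So, given a feasible vector, we can choose $\zeta$ to match its sum. By (18), the new vector is also feasible. It has the form (8), with $t=\lambda/2$ and $x_0=2\zeta/\lambda$. □

## 2. Discussion

Approximate MUS is usually viewed as a repair, needed only when (1) cannot be satisfied. For the decision problem (2), Theorem 3 shows that proportionality can be the wrong target even when it is attainable. In the regime of Theorem 2, first-order optimal probabilities are nearly proportional for small units and then bend below the proportional line, without ever reaching 1.

Three familiar rules appear as limits of the formulas obtained here:

- Letting $\lambda\to\infty$ in (5) gives the rule $1-e^{-\mu x}$ of [2].
- Letting $\lambda,\mu\to0$ in (7), with $1/\mu-1/\lambda=1/c$, gives $cx/(1+cx)$. The odds of selection are then proportional to the book value.
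- Letting $t\to0$ in (8) gives the practitioners' heuristic $\min(1,x/x_0)$. It arises from the estimation problem, in agreement with the squared-error result of [1].

Theorem 4 also gives an answer to the closing question of [3], for estimation with prescribed accuracy and high confidence.

The risk guarantees of our plans hold for all populations and all risks. Their optimality is asymptotic. The threshold $L_0$ is independent of the population, but the proof makes it very large, and we do not claim near-optimality at risks such as 5%. Nor do we claim that the search over the three multipliers is a convex problem, or that the factor 2 in Theorem 3 is the largest possible. Finally, the lower bound concerns samples drawn before any misstatement is seen. The least sample size for sequential selection is not determined here.

## References

[1] P.M. Aronow, P. Lopatto, Minimax unbiased estimation for finite populations with bounded outcomes, arXiv:2605.20572, 2026.

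[2] J.A. Aslam, R.A. Popa, R.L. Rivest, On auditing elections when precincts have different sizes, in: USENIX/ACCURATE Electronic Voting Technology Workshop, 2008.

[3] E. Carrizosa, On approximate Monetary Unit Sampling, European Journal of Operational Research 217 (2012) 479–482.

[4] D.I. Cartwright, M.J. Field, A refinement of the arithmetic mean–geometric mean inequality, Proceedings of the American Mathematical Society 71 (1978) 36–38.

[5] H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Annals of Mathematical Statistics 23 (1952) 493–507.

[6] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, second ed., Springer, 1998.

[7] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within 1 + ε in linear time, Combinatorica 1 (1981) 349–355.

[8] S. Gabler, Minimax Solutions in Sampling from Finite Populations, Springer, 1990.

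[9] A. Goldenshluger, A. Juditsky, A. Nemirovski, Hypothesis testing by convex optimization, Electronic Journal of Statistics 9 (2015) 1645–1712.

[10] J. Hájek, Asymptotic theory of rejective sampling with varying probabilities from a finite population, Annals of Mathematical Statistics 35 (1964) 1491–1523.

[11] K. Jogdeo, S.M. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, Annals of Mathematical Statistics 39 (1968) 1191–1195.

[12] S. Shekhar, A. Ramdas, Tighter confidence intervals under without replacement sampling via empirical rate functions, arXiv:2603.14423, 2026.

[13] S. Shekhar, Z. Xu, Z.C. Lipton, P.J. Liang, A. Ramdas, Risk-limiting financial audits via weighted sampling without replacement, arXiv:2305.06884, 2023.

[14] M. Sion, On general minimax theorems, Pacific Journal of Mathematics 8 (1958) 171–176.
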